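# Exact control of the false discovery rate for the non zero components of a Gaussian vector with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector with unknown variance is observed once, and the non zero components of its mean are selected by penalising the logarithm of the residual sum of squares. We give a penalty for which the false discovery rate is at most $qn_0/n$, for every dimension $n\ge2$ and every mean with $n_0$ zero components. This is the Benjamini–Hochberg bound, obtained without any degree of freedom for the error. The rightmost local minimum of the criterion attains the bound when the mean is zero, and on sparse means it is asymptotically as powerful as the procedure that knows the variance. We also treat subsets of large dimension and thresholds based on the median.

**Mathematics Subject Classification.** 62J15, 62F03, 62K15.

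**Keywords and phrases.** False discovery rate, penalised likelihood criteria, saturated designs, unknown variance.

## Introduction

We observe
$$\mathbf X=\mathbf m+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$
with $n\ge 2$, and neither $\mathbf m$ nor $\tau>0$ is known. Let $k_0$ be the number of non zero components of $\mathbf m$, and let $n_0=n-k_0$. To locate these components, Huet [8] minimises
$$\operatorname{crit}(J)=\frac n2\log\Big(\frac1n\sum_{i\notin J}X_i^2\Big)+\operatorname{pen}(|J|)\tag{1}$$
over the subsets $J$ with at most $k_n<n$ elements. She bounds the Kullback and quadratic risks of the resulting estimator.

Risk bounds do not tell us how many of the selected components are in fact zero. For a random subset $J$, this is measured by the false discovery rate
$$\operatorname{FDR}(J)=\mathrm E\,\frac{|\{i\in J:m_i=0\}|}{|J|\vee1}.$$
When $\tau$ is known, the procedure of Benjamini and Hochberg [3] guarantees $\operatorname{FDR}\le qn_0/n$. In [8] it is used as a competitor of (1), with $\tau$ estimated from $\mathbf X$. The guarantee then no longer applies, and the procedure is reported to select too many components in small samples.

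We ask whether criterion (1) can itself provide the guarantee. *Is there a penalty for which $\operatorname{FDR}\le qn_0/n$ for all $n$, $\mathbf m$ and $\tau$?* The difficulty is that the residuals have been selected for being small, and that any of them may contain some signal.

Theorem 2.1 answers yes, with a penalty that is exactly minimal for the step-up form of the criterion. It is defined for dimensions up to a fraction of $n$, about one tenth when $q=0.05$. Theorem 2.3 reaches larger dimensions at a vanishing cost in level. Theorem 2.4 proves the bound $qn_0/n$ for thresholds proportional to the median of the $|X_i|$. Theorem 2.5 shows that, on sparse means, these procedures asymptotically select all that the Benjamini–Hochberg procedure selects with $\tau$ known, at any smaller level. Earlier work is discussed in Section 3.

## 1. The method

Order the observations so that $X^2_{\ell_1}>\dots>X^2_{\ell_n}$. Set $J_k=\{\ell_1,\dots,\ell_k\}$, $J_0=\emptyset$ and $S_k=\sum_{i\notin J_k}X_i^2$. To a strictly increasing penalty on $\{0,\dots,k_n\}$, with $1\le k_n\le n-1$, we attach the numbers
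$$c_k=\exp\Big[\frac2n\{\operatorname{pen}(k)-\operatorname{pen}(k-1)\}\Big]-1.$$
As noted in [8, Section 3.2], $\operatorname{crit}(J_k)\le\operatorname{crit}(J_{k-1})$ exactly when $k$ belongs to
$$\mathcal K=\{1\le k\le k_n:\ X^2_{\ell_k}\ge c_kS_k\}.$$
We study two estimators:

- $\widehat J=J_{\widehat k}$, the minimiser of (1);
- $\overline J=J_{\overline k}$ with $\overline k=\max(\mathcal K\cup\{0\})$, the rightmost local minimum, or step-up estimator.

Since $\widehat k\in\mathcal K\cup\{0\}$, we have $\widehat J\subset\overline J$.

Let $f$ and $G$ be the density and the survival function of the $\chi^2_1$ distribution, and let $W_d$ denote a $\chi^2_d$ variable. For $1\le k\le n-1$ and $c>0$, put
$$\pi_k(c)=\frac{\mathrm E\{G(cW_{n-k})^k\}}{\mathrm E\{G(cW_{n-k})^{k-1}\}}.\tag{2}$$
For independent standard Gaussian variables $Z_j$, independent of $W_{n-k}$, this is the probability that $Z_k^2>cW_{n-k}$ *given that* $Z_1^2,\dots,Z_{k-1}^2$ all exceed $cW_{n-k}$.

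Fix $q\in(0,1)$. By Lemma 9.4, the equation
$$\pi_k(c)=qk/n$$
is solvable precisely for $k$ in an interval $\{1,\dots,k^*\}$, with $k^*\ge1$, and its solution $c_k^*$ is unique. The proposed penalty is
$$\operatorname{pen}_q(k)=\frac n2\sum_{l=1}^k\log(1+c_l^*),\qquad 0\le k\le k_n=k^*.\tag{3}$$

Throughout, $x_k=G^{-1}(qk/n)$. With $\tau$ known, the Benjamini–Hochberg procedure selects $J^\circ(q)=J_{k^\circ}$, where $k^\circ$ is the largest $k$ such that $X^2_{\ell_k}\ge\tau^2x_k$, or $0$ if there is none. In asymptotic statements $q$ is fixed.

## 2. Theorems

### 2.1. Control of the false discovery rate

**Theorem 2.1.** *Let $n\ge2$.*

*(i) For every strictly increasing penalty and all $(\mathbf m,\tau)$,*
$$\operatorname{FDR}(\widehat J)\le\operatorname{FDR}(\overline J)\le n_0\max_{1\le k\le k_n}\frac{\pi_k(c_k)}k .$$

*(ii) For the penalty (3), both rates are at most $qn_0/n$. If $\mathbf m=0$, then $\operatorname{FDR}(\overline J)=q$.*

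*(iii) Consider a penalty with $k_n\ge k^*$ and $c_k\le c_k^*$ for all $k\le k^*$. If $k_n>k^*$, or if $c_k<c_k^*$ for some $k$, then $\operatorname{FDR}(\overline J)>q$ at $\mathbf m=0$.*

The next result gives the size of the penalty. Let $t_{d,k}$ be the number that the absolute value of a Student variable with $d$ degrees of freedom exceeds with probability $qk/n$.

**Proposition 2.2.** *Let $d=n-2k+1\ge1$, and assume that $d>(k-1)t_{d,k}^2$. Then $k\le k^*$ and*
$$\frac{t^2_{n-k,k}}{n-k}\le c_k^*\le\frac{t^2_{d,k}}{d-(k-1)t^2_{d,k}}.\tag{4}$$
*For every sequence $K_n=o(n)$,*
$$\max_{k\le K_n}|(n-k)c_k^*-x_k|\to0.\tag{5}$$
*Finally, $k^*/n\to G(\xi_q)/q$, where $\operatorname{pr}(W_3>\xi_q)=q$.*

Three comments are in order.

**1-. The meaning of the equality.** When $\mathbf m=0$, part (ii) states that
$$\operatorname{pr}\{X^2_{\ell_k}\ge c_k^*S_k\text{ for some }k\le k^*\}=q.$$
This is an analogue of the identity of Simes [12] for the uniform distribution on a sphere. Equality and minimality are claimed for $\overline J$ only.

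**2-. The order of the penalty.** By (5), $\operatorname{pen}_q(k)=\frac12\sum_{l\le k}x_l+o(k)$ when $k=o(n)$, which is equivalent to $k\log(n/k)$. Up to $o(k)$, we recover the penalty that Abramovich *et al.* [1] use with a known variance. The upper bound in (4) gives a valid penalty that needs only Student quantiles.

**3-. Vector components.** The proof of Theorem 2.1 also applies when each $X_i$ is an isotropic Gaussian vector in $\mathbb R^p$. One replaces $X_i^2$ by $\|X_i\|^2$, $\chi_1^2$ by $\chi^2_p$, and $W_{n-k}$ by $W_{p(n-k)}$. For periodogram ordinates, $p=2$ and
$$\pi_k(c)=\Big\{\frac{1+(k-1)c}{1+kc}\Big\}^{n-k}.$$

### 2.2. Subsets of large dimension

By Theorem 2.1(iii), the penalty (3) cannot be extended beyond $k^*$ without raising the level of $\overline J$. A very small sacrifice in level removes this restriction. Let $v(x)=\mathrm E(W_1\mid W_1<x)$.

**Theorem 2.3.** *(i) Let $0<\delta<1$ and $\eta_k=\{6\log(n/\delta)/(n-k)\}^{1/2}$. If $\eta_{k_n}<1$ and*
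$$(n-k)c_k\ge\frac{x_k}{(1-\eta_k)\,v(x_k)}\qquad(1\le k\le k_n),\tag{6}$$
*then $\operatorname{FDR}(\widehat J)\le\operatorname{FDR}(\overline J)\le qn_0/n+\delta$ for all $(\mathbf m,\tau)$.*

*(ii) Let $k=k(n)\le k_n$ satisfy $k/n\to r\in(0,1)$, and put $x=G^{-1}(qr)$. If $\limsup(n-k)c_k<x/v(x)$, then*
$$\liminf\{\operatorname{FDR}(\overline J)-qn_0/n\}>0$$
*along some sequence of means.*

With $\delta=1/n$, part (i) allows any $k_n<n-12\log n$. The two parts identify $x/v(x)$ as the critical value of $(n-k)c_k$ at every proportion $r$.

In particular the obvious calibration, which is the Student test given by the left-hand side of (4), is invalid. We show in Section 6 that, if $\liminf k_n/n>0$, it makes the worst-case rate of $\overline J$ exceed $q$ for large $n$.

### 2.3. Thresholds based on the median

Fix $1\le k_n\le n-1$ and let $M=X^2_{\ell_{k_n+1}}$, which is the median of the $X_i^2$ when $n=2k_n+1$. Let $M_0$ be the $k_n$-th largest of $n-1$ independent $\chi_1^2$ variables. Define $b_k$ by
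$$\mathrm E\,G(b_kM_0)=qk/n,\qquad1\le k\le k_n.$$
Since $\mathrm E\,G(M_0)=k_n/n$, we have $b_1>\dots>b_{k_n}>1$. Let $\widetilde k$ be the largest $k\le k_n$ such that $X^2_{\ell_k}\ge b_kM$, or $0$ if there is none, and put $\widetilde J=J_{\widetilde k}$.

**Theorem 2.4.** *For all $n\ge2$ and all $(\mathbf m,\tau)$, $\operatorname{FDR}(\widetilde J)\le qn_0/n$.*

### 2.4. The cost of an unknown variance

**Theorem 2.5.** *Fix $0<q'<q$, write $J^\circ=J^\circ(q')$, and let $s_n=o(n)$. The suprema below are over all $(\mathbf m,\tau)$ with $k_0\le s_n$.*

*(i) Compute $\overline J$ either with the penalty (3), or with equality in (6), $\delta=1/n$ and $k_n=\lfloor n/2\rfloor$. For every $\theta>0$,*
$$\sup\operatorname{pr}\big(J^\circ\not\subset\overline J,\ |J^\circ|\ge\theta k_0\big)\to0.$$
*If $s_n=o(n/\log^2n)$, this also holds for $\theta=0$.*

*(ii) If $k_n=\lfloor n/2\rfloor$ and $s_n=o(n/\log n)$, then $\sup\operatorname{pr}(J^\circ\not\subset\widetilde J)\to0$.*

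Since $\theta$ is arbitrary, the expected proportion of the non zero components found by $J^\circ$ and missed by $\overline J$ tends to zero whenever $k_0=o(n)$. No condition is placed on the sizes of these components.

## 3. Comparison with other criteria

### 3.1. Penalised criteria

The link between penalties and the false discovery rate is developed in [1], for a known variance and with estimation risk as the goal. For an unknown variance, Huet [8] and Baraud, Giraud and Huet [2] calibrate (1) through risk bounds. Lacroix and Martin [9] bound the false discovery rate of penalised least squares over nested models, by quantities that depend on the unknown parameters.

Theorem 2.1(i) assigns a parameter-free level to any penalty in (1), and Theorem 2.3 gives a local version of it for large $n$. As an illustration, take the penalty recommended in [8], namely $nk\{\log(n/k)+2\}/(n-k)$. When $k/n\to r$,
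$$(n-k)c_k\to\frac{2\{\log(1/r)+1+r\}}{1-r}.$$
Equating this limit to $x/v(x)$ and solving numerically gives $G(x)/r\approx0.07$, $0.08$ and $0.08$ for $r=0.001$, $0.01$ and $0.1$. So this penalty, tuned for the Kullback risk, corresponds to an almost constant level on that range. This is consistent with the similarity to the false discovery rate method reported in [8].

### 3.2. Threshold estimators

Our model is that of an orthogonal saturated design, where Lenth's method [10] is standard. The finite-sample theory known to us concerns individual and familywise error rates; see Wang and Voss [16] and Wu and Wang [17]. Step-up tests on the ratios $X^2_{\ell_k}/S_k$ appear in Venter and Steel [14]. Tripolski Kimel, Benjamini and Steinberg [13] brought the false discovery rate to these designs and assessed it by simulation.

Benjamini and Yekutieli [4] obtain the bound $qn_0/n$ when an independent $\chi^2$ estimate of the variance is available, which is not the case here. Their result for arbitrary dependence does apply to valid individual tests, but it divides the level by about $\log n$.

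The closest results for a variance estimated from the same vector are those of Carpentier *et al.* [5], for one-sided effects, and of Roquain and Verzelen [11]. Their bounds on the false discovery rate carry remainder terms and restrict the number of non zero effects. The model of [11] is broader than ours, with an unknown null mean and arbitrary alternatives. In that model no procedure can both mimic $J^\circ$ on sparse configurations and keep its level on dense ones. Theorems 2.1, 2.4 and 2.5 show that for Gaussian shifts from zero the two aims are compatible, with no remainder in the level. We know of no earlier procedure for this model with both properties.

Our proofs borrow the leave-one-out and telescoping arguments of [4, 6], conditioning on the configuration of a sample [7], and the monotonicity of the false discovery rate established by Zeisel, Zuk and Domany [18].

### 3.3. Practical issues

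The constants $c_k^*$ and $b_k$ require only one-dimensional integrals. For $q=0.05$, the limit of $k^*/n$ is about $0.104$. If more than $k^*$ components are large and of similar size, they can mask one another under (3). When that is a concern, one can use Theorem 2.3 for large $n$, or Theorem 2.4 for any $n$. We have not carried out a simulation study.

## 4. Proof of Theorem 2.1

By scale invariance we take $\tau=1$ in all the proofs. Write $Y_j=X_j^2$ and $Y_{(k)}=X^2_{\ell_k}$. The density of $Y_j$ is $fL_j$, where
$$L_j(y)=e^{-m_j^2/2}\cosh(m_j\sqrt y).$$
Let $G_j$ be its survival function. The change of variable $x=cw$ in (2) gives $\pi_k(c)=\int G\,d\nu_{k,c}$, where $\nu_{k,c}$ is the probability measure
$$\nu_{k,c}(dx)\propto x^{(n-k)/2-1}e^{-x/(2c)}G(x)^{k-1}dx.\tag{7}$$

### 4.1. The upper bound

The first inequality in (i) follows from Lemma 9.3, because $\widehat k\le\overline k$. We prove the second.

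Fix $J$ with $|J|=k\in\{1,\dots,k_n\}$, and set
$$W=\sum_{j\notin J}Y_j,\qquad U=(Y_j/W)_{j\notin J},\qquad\gamma=c_k\vee\max_{j\notin J}U_j,\qquad T=\gamma W.$$
Let $C_J$ be the following event: for each $l$ with $k<l\le k_n$, the $(l-k)$-th largest coordinate of $U$ is less than $c_l$ times the sum of the smaller ones. This event depends only on $U$. Almost surely,
$$\{\overline J=J\}=C_J\cap\{Y_j\ge T\text{ for all }j\in J\}.$$
For $i\in J$, define
$$E_{i,J}=C_J\cap\{Y_j\ge T\text{ for all }j\in J\setminus\{i\}\}.$$

Fix $i$ and the variables $Y_j$, $j\ne i$. For all large enough values of $Y_i$, the set $\overline J$ is the same and contains $i$. The event $E_{i,J}$ says that this set is $J$. Hence
$$\sum_{J\ni i}\operatorname{pr}(E_{i,J})=1.\tag{8}$$

Given $U=u$, the density of $W$ is proportional to $w^{(n-k)/2-1}e^{-w/2}\prod_{j\notin J}L_j(wu_j)$. Conditioning further on $E_{i,J}$ multiplies it by $\prod_{j\in J\setminus\{i\}}G_j(\gamma w)$. Thus, given $U=u$ and $E_{i,J}$, the density of $T$ with respect to $\nu_{k,\gamma}$ is proportional to
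$$\prod_{j\notin J}L_j(xu_j/\gamma)\prod_{j\in J\setminus\{i\}}\frac{G_j(x)}{G(x)}.\tag{9}$$
By Lemma 9.2(a), this function is non-decreasing in $x$.

Now let $m_i=0$. Then $Y_i$ has survival function $G$ and is independent of $(U,T,E_{i,J})$. Lemmas 9.1 and 9.4 give
$$\operatorname{pr}(\overline J=J\mid U,E_{i,J})=\mathrm E\{G(T)\mid U,E_{i,J}\}\le\pi_k(\gamma)\le\pi_k(c_k).\tag{10}$$
Therefore
$$\operatorname{FDR}(\overline J)=\sum_{i:m_i=0}\sum_{J\ni i}\frac{\operatorname{pr}(\overline J=J)}{|J|}\le\sum_{i:m_i=0}\sum_{J\ni i}\frac{\pi_{|J|}(c_{|J|})}{|J|}\operatorname{pr}(E_{i,J}).\tag{11}$$
With (8), this proves (i) and the bound in (ii).

### 4.2. The case of equality

Put $c^*_{k^*+1}=\infty$. We claim that
$$1/c_k^*\le1+1/c^*_{k+1}\qquad(1\le k\le k^*).\tag{12}$$
Define $c'$ by $1/c'=1+1/c^*_{k+1}$. If $k\le n-2$, Lemma 9.4 and the definition of $k^*$ give
$$\frac{\pi_k(c')}k\ge\frac{\pi_{k+1}(c^*_{k+1})}{k+1}\ge\frac qn=\frac{\pi_k(c^*_k)}k,$$
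so that $c'\le c_k^*$. If $k=k^*=n-1$, then $\pi_k(1)=(n-1)/n$ because $G(W_1)$ is uniform, and so $c_k^*>1$. This proves (12).

Take the penalty (3). If $k<k^*$, then on $C_J$ we have $\max U_j<c^*_{k+1}(1-\max U_j)$, that is, $\max U_j<c'\le c_k^*$. If $k=k^*$, then $\max U_j\le1\le c_k^*$. In both cases $\gamma=c_k^*$ on $C_J$.

When $\mathbf m=0$, the function (9) is constant. Both inequalities in (10) are then equalities. By (8) and (11), $\operatorname{FDR}(\overline J)=q$.

### 4.3. Minimality

When $\mathbf m=0$, $\operatorname{FDR}(\overline J)=\operatorname{pr}(\mathcal K\neq\emptyset)$. The set $\mathcal K$ for the penalty in (iii) contains the set $\mathcal K^*$ for (3). It is therefore enough to show that $\mathcal K^*=\emptyset\ne\mathcal K$ with positive probability.

Choose $k\le k_n\wedge(k^*+1)$ such that $c_k<c_k^*$. By (12), together with $c^*_{n-1}>1$ when $k^*=n-1$, we have $c_l^*>1/(n-l)$ for all $l\le k^*$. So we can choose $c$ with
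$$c_k\vee\frac1{n-k}<c<c_k^*.$$
Consider the point $Y$ with $k$ coordinates equal to $c$ and $n-k$ coordinates equal to $1/(n-k)$. At this point:

- $Y_{(k)}/S_k=c>c_k$;
- for $k<l\le k^*$, $Y_{(l)}/S_l=1/(n-l)<c_l^*$;
- for $l\le k\wedge k^*$, $S_l/Y_{(l)}=k-l+1/c>1/c_l^*$, by (12).

These strict inequalities persist on a neighbourhood, which has positive probability. □

## 5. Proof of Proposition 2.2

The ratio $G/f$ is increasing, by Lemma 9.2(b). Write $G^{k-1}=f^{k-1}(G/f)^{k-1}$ in (7). This shows that $\nu_{k,c}$ has a non-decreasing density with respect to the law of $W_d/(1/c+k-1)$. Choose $c$ such that $1/c+k-1=d/t_{d,k}^2$. By Lemma 9.1,
$$\pi_k(c)\le\mathrm E\,G(t^2_{d,k}W_d/d)=qk/n.$$
Hence $k\le k^*$ and the upper bound in (4) holds. Since $G^{k-1}$ is non-increasing, the same lemma gives $\pi_k(c)\ge\mathrm E\,G(cW_{n-k})$ for every $c$. This is the lower bound.

Next,
$$x_k\le t^2_{d,k}\le d\,[\exp\{x_k/(d-1/2)\}-1]\qquad\text{for all }d\ge1.\tag{13}$$
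The first inequality is Jensen's, since $G$ is convex. The second is due to Wallace [15], and can be checked as follows. For independent $W_1$ and $W_d$, the density of $\log(1+W_1/W_d)$ with respect to the law of $W_1/(d-1/2)$ is proportional to $\{s/\sinh(s/2)\}^{1/2}$. This function is decreasing, so Lemma 9.1 applies.

Because $x_k\le2\log\{n/(qk)\}$, we have $kx_k^2/n\to0$ uniformly for $k\le K_n$. Thus (4) applies for large $n$, and (13) yields $(n-k)c_k^*=x_k+O(kx_k^2/n)$. This proves (5).

Finally, let $k/n\to r\in(0,1)$ and put $\lambda=f/G$. Under $\nu_{k,\infty}$, the log-density of $s=\log x$ is, up to a constant,
$$(n-k)s/2+(k-1)\log G(e^s).$$
This function is concave by Lemma 9.2(b). After division by $n$, it converges to a strictly concave function. The maximum of the limit is at $\log y_r$, where $2y_r\lambda(y_r)=(1-r)/r$. Hence $\nu_{k,\infty}$ converges to the point mass at $y_r$, and
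$$\frac nk\pi_k(\infty)\to\frac{G(y_r)}r=G(y_r)+2y_rf(y_r)=\operatorname{pr}(W_3>y_r).$$
This limit is strictly increasing in $r$, and equals $q$ at $r=G(\xi_q)/q$. The result follows, since $k\le k^*$ if and only if $n\pi_k(\infty)/k<q$. □

## 6. Proof of Theorem 2.3

**Part (i).** Let $k^\circ$ be computed at level $q$. By [3], $\operatorname{FDR}(J_{k^\circ})\le qn_0/n$. By Lemma 9.3, it is enough to show that $\operatorname{pr}(\overline k>k^\circ)\le\delta$. If $\overline k>k^\circ$, one of the events
$$D_k=\{c_kS_k\le Y_{(k)}<x_k\},\qquad k\le k_n,$$
occurs.

Condition on $J_k$ and on $Y_{(k)}=y<x_k$. The $N=n-k$ variables $Y_j/y$, $j\notin J_k$, are then independent, with densities on $(0,1)$ proportional to
$$u^{-1/2}e^{-ux_k/2}\times e^{u(x_k-y)/2}L_j(uy).$$
The factor after the multiplication sign is increasing. So each of these variables is stochastically larger than $V/x_k$, where $V$ has the law of $W_1$ given $W_1<x_k$.

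Write $v=v(x_k)$, and let $V_1,\dots,V_N$ be independent copies of $V$. By (6),
$$\operatorname{pr}(D_k)\le\operatorname{pr}\Big\{\sum_{j=1}^NV_j\le Nv(1-\eta_k)\Big\}.$$
Lemma 9.2(d) gives $\mathrm Ee^{-sV}\le\exp(-sv+3s^2v^2/2)$ for $s>0$. Chernoff's bound with $s=\eta_k/(3v)$ yields $\operatorname{pr}(D_k)\le e^{-N\eta_k^2/6}=\delta/n$. We conclude by summing over $k$.

**Part (ii).** Choose $x'<x$ so close to $x$ that $G(x')<r$ and $x'/v(x')>\limsup(n-k)c_k$. Define $\rho\in(0,r)$ by $\rho+(1-\rho)G(x')=r$. Let $\mathbf m$ have $k_0=\lfloor\rho n\rfloor$ components equal to $n$, and the others zero.

With probability tending to one, the non zero components occupy the first $k_0$ ranks. Since $(k-k_0)/n_0\to G(x')$, the law of large numbers gives $Y_{(k)}\to x'$ and $S_k/(n-k)\to v(x')$ in probability. Hence $\overline k\ge k$ with probability tending to one, and
$$\liminf\operatorname{FDR}(\overline J)\ge1-\frac\rho r=(1-\rho)\frac{G(x')}r>(1-\rho)q.\qquad\square$$

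For the Student calibration, $(n-k)c_k\to x$. For small $r$ we may take $x'=xv(x)$ in the argument above, because $v(x')<v(x)$ and $x-x'\to0$ as $r\to0$. Lemma 9.2(b) and (d) give $x-x'\ge x^2qr$, and then $G(x')\ge qr(1+x^2qr/2)$. The lower limit is thus at least $q(1-r)(1+x^2qr/2)$. This exceeds $q$ for small $r$, since $x\to\infty$.

## 7. Proof of Theorem 2.4

Fix $i$ with $m_i=0$. Let $M_i$ be the $k_n$-th largest of the $Y_j$, $j\ne i$. Let $R_i\ge1$ be the largest $k\le k_n$ such that at least $k-1$ of these variables are at least $b_kM_i$.

If $i\in\widetilde J$, then $M_i=M$ and $Y_i\ge b_{\widetilde k}M$. Because the $b_k$ decrease, we then also have $R_i=\widetilde k$. Hence
$$\operatorname{FDR}(\widetilde J)\le\sum_{i:m_i=0}\mathrm E\{G(b_{R_i}M_i)/R_i\}.$$
We show that each term is at most $q/n$. We work conditionally on the index $l\neq i$ with $Y_l=M_i$, and on the set $A$ of the indices $j\ne i$ with $Y_j>M_i$.

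**First step.** The density of $M_i$ is proportional to
$$fL_l\prod_{j\in A}G_j\prod_{j\notin A\cup\{i,l\}}(1-G_j).$$
By Lemma 9.2(a), its ratio to the density of $M_0$ is non-decreasing. So $\alpha_k=\mathrm E\,G(b_kM_i)$ satisfies $\alpha_k\le qk/n$. Put $h_k(s)=G(b_ks)/\alpha_k$. It remains to prove that $\mathrm E\,h_{R_i}(M_i)\le1$.

**Second step.** Given $M_i=s$, the ratios $Y_j/s$, $j\in A$, are independent. By Lemma 9.2(c), they are stochastically non-increasing in $s$. Since all the $b_k$ exceed one, $R_i$ is a non-decreasing function of these ratios. Therefore $\psi_k(s)=\operatorname{pr}(R_i>k\mid M_i=s)$ is non-increasing.

By the same lemma, $h_{k+1}/h_k$ is non-decreasing. Both functions have mean one. So there is a point $a_k$ such that $h_{k+1}-h_k$ is non-positive to its left and non-negative to its right. It follows that
$$\mathrm E\,h_{R_i}(M_i)=1+\sum_{k<k_n}\mathrm E\big[(h_{k+1}-h_k)(M_i)\,\{\psi_k(M_i)-\psi_k(a_k)\}\big]\le1.\qquad\square$$

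## 8. Proof of Theorem 2.5

Let $\Omega$ be the event on which
$$\sum_{i:m_i=0}Y_i\le n+n^{2/3}\quad\text{and}\quad|\{i:m_i=0,\ Y_i\ge x\}|\le nG(x)+n^{2/3}\ \text{ for all }x.$$
By the inequalities of Chebyshev and of Dvoretzky, Kiefer and Wolfowitz, $\operatorname{pr}(\Omega)\to1$ uniformly in $\mathbf m$. We work on $\Omega$, and we may assume that $k=|J^\circ|\ge1$.

Put $x_k'=G^{-1}(q'k/n)$. Since $Y_{(k)}\ge x'_k$, we have $k\le s_n+q'k+n^{2/3}$. So
$$k\le K_n=\frac{s_n+n^{2/3}}{1-q'}=o(n).$$
By Lemma 9.2(b), $x_k'-x_k\to2\log(q/q')>0$ uniformly for $k\le K_n$. It is thus enough to show that the threshold at rank $k$ is at most $x_k+o(1)$.

**Part (i).** Both penalties satisfy $(n-k)c_k=x_k+o(1)$ uniformly for $k\le K_n$. For the first, this is (5). For the second, it follows from Lemma 9.2(d) and $x_k\eta_k\to0$.

Every $Y_j$ with $j\notin J^\circ$ is less than $x_k'$, so $S_k\le n+n^{2/3}+k_0x'_k$. Hence
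$$c_kS_k\le x_k+o(1)+O\Big(\frac{k_0}n\log^2\frac n{q'k}\Big).$$
The last term tends to zero uniformly if $k_0\le k/\theta$, and also if $s_n=o(n/\log^2n)$.

**Part (ii).** Let $\omega=G^{-1}(1/2)$. On $\Omega$ we have $k_n\le s_n+nG(M)+n^{2/3}$. Therefore $M\le\omega\{1+o(1/\log n)\}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\operatorname{pr}\{M_0<\omega(1-n^{-1/3})\}=o(1/n)$. The definition of $b_k$ then gives
$$qk/n\le G\{b_k\omega(1-n^{-1/3})\}+o(1/n).$$
As $f/G\ge1/2$, this implies $b_k\omega(1-n^{-1/3})\le x_k+o(1)$. Since $x_k=O(\log n)$, we obtain $b_kM\le x_k+o(1)$. □

## 9. Useful lemmas

The first lemma is Chebyshev's association inequality.

**Lemma 9.1.** *If a law $P'$ on $\mathbb R$ has a non-decreasing density $h$ with respect to a law $P$, then $\int g\,dP'\le\int g\,dP$ for every bounded non-increasing $g$. The inequality is strict if $g$ and $h$ are strictly monotone and $P$ is not a point mass.*

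*Proof.* Integrate $\{g(x)-g(y)\}\{h(x)-h(y)\}\le0$ with respect to $P\otimes P$. □

**Lemma 9.2.**

*(a) The functions $L_j$, $G_j/G$ and $(1-G_j)/(1-G)$ are non-decreasing.*

*(b) The function $\lambda=f/G$ decreases to $1/2$, and $x\lambda(x)$ increases strictly from $0$ to $\infty$.*

*(c) For $t\ge1$, $G_j(ts)/G_j(s)$ is non-increasing in $s$. The same holds for $G$.*

*(d) Let $\beta=2xf(x)/\{1-G(x)\}$. Then $v(x)=1-\beta$ and $\mathrm E(W_1^2\mid W_1<x)\le3v(x)^2$.*

*Proof.* (a) The claim is clear for $L_j$. At the point $y$, the two ratios are the means of $L_j(W_1)$ given $W_1>y$ and given $W_1<y$.

(b) This follows from
$$\frac1{\lambda(x)}=\int_0^\infty(1+t/x)^{-1/2}e^{-t/2}dt=x\int_0^\infty(1+s)^{-1/2}e^{-sx/2}ds.$$

(c) Let $p$ and $\Lambda$ be the density and the hazard rate of $|X_j|$. Then
$$\log\frac{G_j(s)}{G_j(ts)}=\int_1^{\sqrt t}\sqrt s\,\Lambda(u\sqrt s)\,du,$$
so it is enough to show that $\Lambda$ is non-decreasing. The function $-(\log p)'(z)=z-|m_j|\tanh(|m_j|z)$ is convex on $[0,\infty)$, vanishes at $0$ and tends to infinity. Hence, for some $z_0\ge0$, the density $p$ is non-decreasing on $[0,z_0]$ and log-concave on $[z_0,\infty)$. On the first interval, $\Lambda$ clearly increases. On the second, $1/\Lambda(z)=\int_0^\infty p(z+u)/p(z)\,du$ is non-increasing. The case of $G$ corresponds to $m_j=0$.

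(d) Integration by parts gives $v=1-\beta$, and shows that the second moment is $3v-x\beta$. Lemma 9.1, applied with the density proportional to $y^{-1/2}$ on $(0,x)$, gives $v\le x/3$. Therefore $3v-x\beta\le3v(1-\beta)=3v^2$. □

The next lemma is a version of [18, Theorem 4.1] for alternatives that are not identically distributed.

**Lemma 9.3.** *If $k'$ and $k''$ are functions of $(Y_{(1)},\dots,Y_{(n)})$ with values in $\{0,\dots,n\}$, then*
$$\operatorname{FDR}(J_{k'})\le\operatorname{FDR}(J_{k''})+\operatorname{pr}(k'>k'').$$

*Proof.* Condition on the ordered values $y_1>\dots>y_n$. The permutation $(\ell_1,\dots,\ell_n)$ then has probability proportional to $\prod_rL_{\ell_r}(y_r)$. Suppose that $m_{\ell_r}=0\ne m_{\ell_{r+1}}$. Exchanging these two indices does not decrease the product, because $L_{\ell_r}=1$ and $L_{\ell_{r+1}}$ is non-decreasing.

The conditional probability that $m_{\ell_r}=0$ is therefore non-decreasing in $r$. Its average over $r\le k$ is the conditional false discovery rate of $J_k$. This average lies in $[0,1]$ and is non-decreasing in $k$. Taking expectations gives the result. □

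**Lemma 9.4.** *The function $\pi_k$ is continuous and decreases strictly from $1$ to a limit $\pi_k(\infty)$, and $\pi_1(\infty)=0$. If $k\le n-2$, $c\in(0,\infty]$ and $1/c'=1+1/c$, then*
$$\frac{\pi_k(c')}k\ge\frac{\pi_{k+1}(c)}{k+1},\tag{14}$$
*with equality for $c=\infty$. Consequently $\pi_k(\infty)/k$ is increasing in $k$.*

*Proof.* Continuity, the limit at $0$ and the value of $\pi_1(\infty)$ follow from (2) by dominated convergence. Strict monotonicity follows from (7) and Lemma 9.1. For $k\ge2$, formula (7) extends to $c=\infty$ by monotone convergence.

Put $a=(n-k-1)/2>0$ and $b=1/(2c)\ge0$. For $j\in\{k,k+1\}$, define
$$A_j=\int_0^\infty x^{a-1}e^{-bx}G(x)^j\,dx,\qquad B_j=\int_0^\infty x^ae^{-bx}f(x)G(x)^{j-1}dx.$$
By (7), $\pi_{k+1}(c)=A_{k+1}/A_k$. Since $x^ae^{-bx}f(x)$ is proportional to $x^{(n-k)/2-1}e^{-x/(2c')}$, we also have $\pi_k(c')=B_{k+1}/B_k$.

Integration by parts gives
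$$jB_j=A_j(a-b\mu_j),$$
where $\mu_j$ is the mean of the density $x^{a-1}e^{-bx}G(x)^j/A_j$. By Lemma 9.1 these two laws are stochastically ordered, and $\mu_{k+1}\le\mu_k$. Hence $(k+1)B_{k+1}/A_{k+1}\ge kB_k/A_k$, with equality when $b=0$. This is (14).

Finally, $\pi_{k+1}(\infty)/(k+1)=\pi_k(1)/k>\pi_k(\infty)/k$. □
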